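# Tree Depth and the Statistical Query Cost of Proxy-Based Interaction Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxySHAP (Thies et al., 2026) estimates Shapley and Banzhaf interactions from coalitions of uniformly random size. It fits a tree proxy, extracts the proxy's interactions in time polynomial in the depth, and optionally applies a dense correction costing $n^{\Theta(k)}$ at order $k$. We determine how far this pipeline can be improved when the explained game is itself a noise-free tree ensemble with $n$ players, $\ell$ leaves, depth $d$ and leaf values in $[-1,1]$.

We work in the statistical query model and allow every sampling scheme that depends only on coalition size. For large $\ell$ and $C\log\ell\le d\le\min\{n,\ell\}$, estimating all interactions up to order $\log\ell$ to constant accuracy costs

$$(d/\log \ell)^{\Theta(\log \ell)},$$

up to a factor $n$. Fitting a proxy to constant squared error has the same cost. The upper bound comes from an explicit algorithm that uses size-uniform samples and squared residuals. At depth $O(\log\ell)$ it recovers all orders from $\mathrm{poly}(\ell/\varepsilon)\log n$ coalitions, in time nearly linear in $n$. The lower bound comes from a randomness extractor built from prefix trees and combinatorial designs. It also shows that, within this model, cost $n^{\Omega(k)}$ is unavoidable on deep ensembles with only $n$ leaves, for $C\le k\le\log n$.

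## 1 Introduction

Game-theoretic explanations describe a model through a value function $\nu:2^N\to\mathbb R$ on players $N=\{1,\dots,n\}$. An interaction index assigns to each group $S$ a weighted average of its discrete derivatives,

$$\phi_S^p(\nu)=\sum_{T\subseteq N\setminus S}p^{|S|}_{|T|}(n)\,\Delta_S\nu(T),\qquad \Delta_S\nu(T)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\nu(T\cup U).$$

The Shapley and Banzhaf indices are the best-known choices of weights. The sums are exponentially long, so they are usually estimated from random coalitions.

### 1.1 Estimating Interactions from Random Coalitions

Maximum sample reuse (MSR) estimates every interaction by a weighted mean of the same sampled values [11]. ProxySHAP [19], following RegressionMSR [23], first fits a tree ensemble and applies MSR only to the residual. Thies et al. show that extraction from the fitted trees needs no time exponential in the depth [19, Proposition 3.2]. They also show that, with $m$ size-uniform coalitions, MSR has worst-case variance of order $n^{k-1}/m$ for Shapley interactions of fixed order $k\ge2$ [19, Theorem 3.3 and its matching lower bound].

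This leaves a choice. The proxy alone is sparse but has no accuracy guarantee, while the corrected estimate takes time $O(n^km)$. Can an estimator be sparse, fast and accurate at once? Can the whole pipeline, including the fit, be polynomial in the depth? We study both questions for games that are themselves tree ensembles. This case is favorable to tree proxies, and it covers the tabular benchmarks of [19] with more than 25 features.

The closest earlier results come from learning theory. A single Boolean tree with $\ell$ leaves can be learned to constant error in time $n^{O(\log\ell)}$ [5]. Feldman and Kothari [8] obtain time $n^{O(\log(\ell/\varepsilon))}$ for agnostic learning of trees under all symmetric distributions. Arpe and Mossel [2] remove $n$ from the base of the exponential for Boolean juntas, using samples at several biases. Kalai and Teng [12] learn trees in polynomial time when each coordinate has its own randomly perturbed bias. Neither of the last two results applies here. An ensemble can depend on every player, and size-uniform sampling varies only one bias, shared by all players.

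### 1.2 Our Contributions

We measure cost in the statistical query model of Section 2.

1. **A sparse and accurate estimator.** On tree games, size-uniform coalitions suffice to estimate all cardinal-probabilistic interactions up to order $k$ within $\varepsilon$ at cost $n(8+d/K)^{O(K)}$, where $K\approx k+\log(\ell/\varepsilon)$. The number of coalitions is logarithmic in $n$ (Theorem 3.2).

2. **A matching lower bound.** For $C\log\ell\le d\le\min\{n,\ell\}$ and $C\le k\le\log\ell$, every statistical query estimator with size-based sampling has cost $(d/\log\ell)^{\Omega(k)}$ (Theorem 4.1). At $k=\lfloor\log\ell\rfloor$ this matches the upper bound, up to the factor $n$ and the constant in the exponent.

3. **The role of second moments.** Estimators whose queries are linear in the game values need cost $\Omega(\lfloor n/2k\rfloor^k)$ already at depth $2k$ (Proposition 3.1). MSR and squared-loss boosting use only such statistics.

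For $\ell=n$ leaves, orders up to $\log n$ and constant accuracy, the optimal costs are as follows.

| Depth $d$ | $O(\log n)$ | $\log^2 n$ | $n^{\Omega(1)}$ |
|---|---|---|---|
| Statistical query cost | $n^{O(1)}$ | $n^{\Theta(\log\log n)}$ | $n^{\Theta(\log n)}$ |

## 2 Background

Logarithms are to base 2. We identify a coalition $T$ with its indicator vector $x\in\{0,1\}^n$.

**Tree Games.** The class $\mathcal G(\ell,d)$ consists of the sums of decision trees of depth at most $d$, with at most $\ell$ leaves in total and leaf values in $[-1,1]$. In the notation of [19],

$$\nu(T)=\sum_{j}c_j\,\mathbb 1[R_j\subseteq T\subseteq N\setminus L_j],\qquad |c_j|\le1,\quad |L_j\cup R_j|\le d .$$

We call $L_j\cup R_j$ a *path*. Leaves may cancel one another arbitrarily.

**Möbius Representation and Profiles.** Every game has a unique expansion $g(T)=\sum_{A\subseteq T}m_A(g)$. Let $\mathbb E_\theta$ denote expectation when each player is present independently with probability $\theta$. The *profile* of $S$ is the polynomial

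$$B_S(g;\theta)=\mathbb E_\theta[\Delta_Sg(T\setminus S)]=\sum_{A\supseteq S}m_A(g)\,\theta^{|A|-|S|}. \tag{1}$$

Put $\sigma=\theta(1-\theta)$ and $\pi_S=\prod_{i\in S}(x_i-\theta)$. Taylor expansion at $(\theta,\dots,\theta)$ and independence give

$$g=\sum_SB_S(g;\theta)\,\pi_S,\qquad \mathbb E_\theta[g\pi_S]=\sigma^{|S|}B_S(g;\theta),\qquad \mathbb E_\theta[g^2]=\sum_S\sigma^{|S|}B_S(g;\theta)^2. \tag{2}$$

**Cardinal-Probabilistic Interaction Indices.** We use the integral form of Fujimoto et al. [10], in which an index is given by probability measures $\mu_s$ on $[0,1]$:

$$\phi^p_S(\nu)=\int_0^1B_S(\nu;\theta)\,d\mu_{|S|}(\theta). \tag{3}$$

Lebesgue measure gives the Shapley index. Point masses at $1/2$ and $0$ give the Banzhaf index and the Möbius transform.

**Size-Based Sampling and Statistical Queries.** A distribution is *size-based* if the probability of $T$ depends only on $|T|$. The *size-uniform* distribution of [19] gives $T$ probability $1/\big((n+1)\binom n{|T|}\big)$.

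A *statistical query* [13] consists of a size-based distribution and a function $\psi(T,y)\in[-1,1]$. The answer is any number within a tolerance $\tau$ of $\mathbb E[\psi(T,\nu(T))]$. An estimator makes $Q\ge1$ adaptive queries, possibly under different distributions. It must succeed with probability at least $2/3$ for all valid answers. Its *cost* is $Q/\tau^2$, which corresponds to computing $Q$ averages over $\tau^{-2}$ coalitions.

A *first-moment* query has the form $\psi_0(T)+\psi_1(T)y$ on the range of the game. MSR estimates and the normal equations of a linear proxy are of this form. So are the node counts and residual sums from which squared-loss boosting computes its splits and leaf values.

## 3 Sparse Estimation of Interactions in Tree Games

### 3.1 First Moments and their Limits

The game $\prod_{i=1}^k(x_{a_i}-x_{b_i})$ is a small tree. Under size-based sampling it is uncorrelated with every function that ignores one of its pairs, which gives the following barrier.

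**Proposition 3.1.** *Let $n\ge8k$ and fix an index of the form (3). Suppose an estimator uses only first-moment queries and returns all interactions of order $k$ within $1/3$ for every $\{-1,0,1\}$-valued game in $\mathcal G(4^k,2k)$. Then its cost is at least $\lfloor n/2k\rfloor^k/10$.*

### 3.2 Recovery from Squared Residuals

The same samples carry more information in their squares. Suppose the lowest nonzero Möbius coefficients of a residual game $r$ have order $j$. Then $m_S(r^2)=m_S(r)^2$ for $|S|=j$, so nothing cancels at that order. By (1), one coefficient of $B_U(r^2;\cdot)$ then reveals whether $U$ is part of such a set $S$. A quantitative version of this observation gives our upper bound.

**Theorem 3.2 (Sparse recovery of all profiles).** *Given $\ell,d,k$ and $\varepsilon,\delta\in(0,1/2]$, set*

$$K=k+\lceil\log(\ell/\varepsilon)\rceil+2,\qquad \rho=8+d/K,\qquad \Lambda=\rho^K .$$

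*For every $\nu\in\mathcal G(\ell,d)$, Algorithm 1 uses $\Lambda^{O(1)}\log(n/\delta)$ independent size-uniform coalitions with their exact values, and $n\Lambda^{O(1)}\log(n/\delta)$ arithmetic operations. It lists $\Lambda^{O(1)}$ polynomials $\hat B_S$, with all unlisted ones taken to be zero. With probability at least $1-\delta$,*

$$|\hat B_S(\theta)-B_S(\nu;\theta)|\le\varepsilon\qquad\text{for all }|S|\le k\text{ and }\theta\in[0,1].$$

*As a statistical query estimator, it has cost $n\Lambda^{O(1)}$. All implied constants are absolute.*

By (3), one run estimates every cardinal-probabilistic index within $\varepsilon$. If $d=O(\log\ell)$, we can take $k=d$. This covers all orders, with $\Lambda=\mathrm{poly}(\ell/\varepsilon)$. The profiles also give a proxy.

**Corollary 3.3 (Proxy fitting).** *The bounds of Theorem 3.2, with $K=\Theta(\log(\ell/\varepsilon))$, also hold for producing a randomized predictor of $\nu\in\mathcal G(\ell,d)$ with mean squared error at most $\varepsilon$ under the size-uniform distribution.*

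### 3.3 The Algorithm

Set $H=47K$ and $\eta=\Lambda^{-95}$. For the current residual $r$, define

$$W_j(U)=\sum_{S\supseteq U,\ |S|=j}m_S(r^2).$$

This is the coefficient of $\theta^{j-|U|}$ in $B_U(r^2;\theta)$. Hats denote estimates of accuracy $\eta$, which Lemma A.1 supplies.

> **Algorithm 1: Squared-residual search**
>
> *Phase 1: find the relevant sets.*
>
> 1. Start with an empty dictionary $\mathcal D$.
> 2. Let $r(T)=\nu(T)-\sum_{A\in\mathcal D}\hat m_A\,\mathbb 1[A\subseteq T]$.
> 3. For each $j=0,\dots,H$, grow sets from $\emptyset$ to size $j$, one player at a time. Keep an extension $U$ only if $\hat W_j(U)\ge2\eta$. Call the kept sets of size $j$ *survivors*, counting $\emptyset$ for $j=0$.
> 4. For each $A\notin\mathcal D$ contained in a survivor, estimate $m_A(\nu)$. Add $A$ and its estimate to $\mathcal D$ if $|\hat m_A|\ge2\eta$.
> 5. If $\mathcal D$ grew, return to step 2.
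> 6. Repeat steps 1–5 for $\nu^*(T)=\nu(N\setminus T)$, obtaining $\mathcal D^*$.
>
> *Phase 2: estimate their profiles.*
>
> 7. Estimate $B_S(\nu;\cdot)$ for each $S$ with $|S|\le k$ that lies in a member of $\mathcal D\cup\mathcal D^*$.

**Computational Complexity.** Every kept set lies in a union of two paths, so only $\Lambda^{O(1)}$ sets are ever extended. The factor $n$ comes from trying each player as the next extension. The search stops at order $O(K)$ even when paths are much longer. Lemma A.3 shows that this suffices, and it is the reason for the bound $\Lambda^{O(1)}$ in place of $2^{O(d)}$.

## 4 A Matching Lower Bound

**Theorem 4.1 (Lower bound for size-based sampling).** *There are absolute constants $c,C>0$ with the following property. Let*

$$C\le k\le\log\ell,\qquad C\log\ell\le d\le\min\{n,\ell\}.$$

*Suppose a statistical query estimator solves one of the following tasks for every $\{-1,0,1\}$-valued game in $\mathcal G(\ell,d)$:*

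- *(a) for a fixed index of the form (3), return all interactions of order at most $k$ within $1/3$;*
- *(b) return a predictor with mean squared error at most $1/8$ under the size-uniform distribution.*

*Then its cost is at least $(d/\log\ell)^{ck}$.*

Taking $k=\lfloor\log\ell\rfloor$ and comparing with Theorem 3.2 and Corollary 3.3 gives the characterization.

**Corollary 4.2.** *Let $\ell$ be sufficiently large and $C\log\ell\le d\le\min\{n,\ell\}$. The optimal costs of task (a) with $k=\lfloor\log\ell\rfloor$ and of task (b), over $\mathcal G(\ell,d)$, lie between*

$$(d/\log\ell)^{\Omega(\log\ell)}\qquad\text{and}\qquad n\,(d/\log\ell)^{O(\log\ell)}.$$

Taking instead $\ell=d=n$ gives cost $n^{\Omega(k)}$ for $C\le k\le\log n$. MSR estimates the Shapley interactions of bounded games at cost $n^{O(k)}$. On deep ensembles it is therefore optimal in this model, up to the constant in the exponent, although a perfect proxy with $n$ leaves exists.

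**The construction.** A hard game reads $M=\Theta(k)$ secret blocks of players as binary strings. It follows the prefix shared by more than two thirds of the blocks until that majority splits. The larger part of the split contains between one third and two thirds of the blocks. By symmetry, this part is uniformly distributed given its size, under every size-based distribution. A combinatorial design turns it into a sign that stays unbiased when $\Theta(k)$ of the blocks are revealed.

The procedure fails if the majority does not split early enough. This is likely for nearly empty or nearly full coalitions, so a small gate sets the game to zero on most of those. The ensemble stays small because all blocks are compared with one common prefix. The number of prefixes thus enters the leaf count once, rather than once per block.

## 5 Conclusion

Extracting interactions from a known ensemble takes time polynomial in its depth. Estimating them up to order $\log\ell$ by size-based statistical queries costs $(d/\log\ell)^{\Theta(\log\ell)}$, up to a factor $n$, in the range of Corollary 4.2. For ensembles of size $n^{\Theta(1)}$, this is polynomial exactly when the depth is logarithmic. In that regime, squared residuals give a sparse estimator with an accuracy guarantee.

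**Limitations and future work.** The lower bounds concern statistical queries with adversarial error. They are not running-time bounds for arbitrary algorithms, and they do not apply to estimators that choose individual coalitions. The upper bound needs exact values of a tree game and known bounds on $\ell$ and $d$. Its exponents are large and unoptimized, and we have run no experiments. It remains to be seen whether split rules based on squared residuals improve boosted proxies in practice.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3.2

The choice of parameters gives

$$8^K\le\Lambda,\qquad d+1\le\Lambda,\qquad \ell\le\varepsilon2^K/4,\qquad \ell(1+1/\rho)^d\le(2e)^K\le\Lambda .$$

The Möbius coefficients of a leaf indicator lie in $\{-1,0,1\}$ and are supported on subsets of its path. Hence

$$\sum_A|m_A(\nu)|\,\rho^{-|A|}\le\Lambda. \tag{4}$$

Let $\mathcal F_b$ be the family of sets of size at most $b$ that lie in a union of two paths. Then

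$$|\mathcal F_b|\le\ell^2\rho^b(1+1/\rho)^{2d}\le\Lambda^2\rho^b. \tag{5}$$

We prove five lemmas and then combine them. The first supplies every estimate the algorithm needs.

**Lemma A.1 (Estimating a profile).** *Let $g$ be a game of degree at most $2d$ with $\|g\|_\infty\le\Lambda^{O(1)}$, such that $g(T)$ is a known function of $(T,\nu(T))$. Let $|U|\le H$. Then $2d+1$ size-uniform queries of tolerance $\Lambda^{-O(1)}$ give a polynomial $\hat B$ within $\eta$ of $B_U(g;\cdot)$, both uniformly on $[0,1]$ and in every coefficient of degree at most $H$.*

*Proof.* Write $u=|U|$ and $q=2d+2u$. The shifted Legendre polynomials $P_i$ are orthogonal in $L^2[0,1]$, with squared norms $1/(2i+1)$. Their derivatives are largest in absolute value at the endpoints, where $|P_i^{(j)}|/j!=\binom ij\binom{i+j}j$. By Cauchy–Schwarz, every polynomial $P$ of degree at most $q$ satisfies

$$\max_{[0,1]}\frac{|P^{(j)}|}{j!}\le(q+1)\binom{2q}j^2\|P\|_2\le\Lambda^{O(1)}\|P\|_2\qquad(0\le j\le2H). \tag{6}$$

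The last step uses $\binom{2q}j\le\rho^j(1+1/\rho)^{2q}$.

Given a size-uniform $T$, draw $\theta\sim\mathrm{Beta}(|T|+1,n-|T|+1)$. The joint density is $\theta^{|T|}(1-\theta)^{n-|T|}$. Thus $\theta$ is uniform, and given $\theta$ the players are present independently with probability $\theta$.

Let $e_0,\dots,e_{2d}$ be an orthonormal basis of $\{\sigma^uB:\deg B\le2d\}\subset L^2[0,1]$. By (2),

$$\langle\sigma^uB_U(g;\cdot),e_i\rangle=\mathbb E[g(T)\,\pi_U\,e_i(\theta)].$$

By (6), the integrand is bounded by $\Lambda^{O(1)}$. Averaging over $\theta$ given $T$ and rescaling makes it a statistical query. Answers of tolerance $\tau$ therefore give $\hat B$ such that $P=\sigma^u(\hat B-B_U)$ has $\|P\|_2\le\Lambda^{O(1)}\tau$.

The polynomial $P$ vanishes to order $u$ at both endpoints. Taylor's theorem and (6) give $|P(\theta)|\le\min(\theta,1-\theta)^u\Lambda^{O(1)}\tau$. Since $\sigma\ge\min(\theta,1-\theta)/2$, the uniform error of $\hat B$ is at most $2^u\Lambda^{O(1)}\tau$.

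For the coefficients, write $\hat B-B_U=(\theta^{-u}P)(1-\theta)^{-u}$. Up to degree $H$, the first factor has coefficients bounded by $\Lambda^{O(1)}\tau$, by (6). The second has coefficients at most $2^{u+H}$. A small enough $\tau=\Lambda^{-O(1)}$ proves both claims. ∎

The next lemma is a quantitative form of the halving argument behind zero tests for sparse polynomials [4, 17].

**Lemma A.2.** *Let $b\ge-1$ be an integer. Suppose $g:2^T\to\mathbb R$ is a linear combination of fewer than $2^{b+1}$ functions of the form $X\mapsto\mathbb 1[X\cap E=\emptyset]$. Then*

$$|g(T)|\le\Sigma_b(g):=\sum_{A\subseteq T,\ |A|\le b}|m_A(g)|.$$

*Proof.* We use induction on $|T|$. The cases $b=-1$ and $T=\emptyset$ are immediate. Pick $i\in T$. On subsets of $T'=T\setminus\{i\}$, define $g_0(X)=g(X)$ and $g_1(X)=g(X\cup\{i\})$. Then

$$\Sigma_b(g)=\Sigma_b(g_0)+\Sigma_{b-1}(g_1-g_0).$$

Only terms with $i\notin E$ contribute to $g_1$, and only terms with $i\in E$ contribute to $g_1-g_0$. So one of these two functions has fewer than $2^b$ terms.

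If it is $g_1$, then

$$|g(T)|=|g_1(T')|\le\Sigma_{b-1}(g_1)\le\Sigma_{b-1}(g_0)+\Sigma_{b-1}(g_1-g_0)\le\Sigma_b(g).$$

Otherwise,

$$|g(T)|\le|g_0(T')|+|(g_1-g_0)(T')|\le\Sigma_b(g_0)+\Sigma_{b-1}(g_1-g_0)=\Sigma_b(g).\qquad∎$$

**Lemma A.3 (Large profiles have low-order witnesses).** *Suppose $|S|\le k$ and $|B_S(\nu;\theta)|>\varepsilon$ for some $\theta\in[0,1/2]$. Then some $A\supseteq S$ with $|A|\le3K$ has $|m_A(\nu)|\ge\Lambda^{-5}$.*

*Proof.* The game $g=\Delta_S\nu$ on $N\setminus S$ is a sum of at most $\ell$ terms $c'_j\mathbb 1[R'_j\subseteq X,\ X\cap L'_j=\emptyset]$ with $|c'_j|\le1$. In particular $|g|\le\ell$.

Fix $T\subseteq N\setminus S$ and restrict $g$ to $2^T$. Terms with $R'_j\not\subseteq T$ vanish. By inclusion–exclusion, each remaining term expands into $2^{|R'_j|}$ functions of the form in Lemma A.2. The total number $Z(T)$ of these functions satisfies

$$\mathbb E_\theta Z=\sum_j(2\theta)^{|R'_j|}\le\ell .$$

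Apply Lemma A.2 when $Z(T)<4^K$, and bound the probability of the other case by Markov's inequality. This gives

$$\varepsilon<|\mathbb E_\theta g|\le\sum_{|A'|\le2K}|m_{A'}(g)|+\ell^24^{-K}.$$

The last term is at most $\varepsilon/2$, so the sum is at least $\varepsilon/2\ge\Lambda^{-1}$. By (5) it has at most $\Lambda^4$ nonzero terms. Finally, $m_{A'}(g)=m_{A'\cup S}(\nu)$. ∎

**Lemma A.4 (Squares cannot cancel at all low orders).** *Suppose a game $r$ satisfies (4) and $|m_A(r)|\ge\Lambda^{-5}$ for some $|A|\le3K$. Then $W_j(\emptyset)\ge\Lambda^{-45}$ for some $j\le H$.*

*Proof.* Write $B_A(r;\theta)=\sum_ib_i\theta^i$. Then $|b_0|\ge\Lambda^{-5}$ and $\sum_i|b_i|\rho^{-i}\le\rho^{|A|}\Lambda\le\Lambda^4$. Let $P$ be the truncation at degree $10K$. On the interval $I=[\rho^{-3}/2,\rho^{-3}]$, the discarded terms total at most $\Lambda^4\rho^{-20K}=\Lambda^{-16}$.

The affine map from $I$ to $[-1,1]$ sends $0$ to $-3$. By the extremal property of Chebyshev polynomials,

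$$|P(0)|\le(3+\sqrt8)^{10K}\max_I|P|\le\Lambda^{10}\max_I|P|.$$

Thus some $\theta\in I$ has $|B_A(r;\theta)|\ge\Lambda^{-15}-\Lambda^{-16}\ge\Lambda^{-16}$. At this point $\sigma\ge\rho^{-4}$, so (1) and (2) give

$$\sum_jW_j(\emptyset)\,\theta^j=\mathbb E_\theta[r^2]\ge\sigma^{|A|}B_A(r;\theta)^2\ge\Lambda^{-44}.$$

Multiplying Möbius expansions gives

$$m_S(r^2)=\sum_{A'\cup A''=S}m_{A'}(r)\,m_{A''}(r). \tag{7}$$

Since $2|A'\cup A''|\ge|A'|+|A''|$, (4) implies $\sum_j|W_j(\emptyset)|\rho^{-2j}\le\Lambda^2$. The terms with $j>H$ therefore contribute at most $\Lambda^2\rho^{-H}=\Lambda^{-45}$ in absolute value. Hence $\sum_{j\le H}W_j(\emptyset)\theta^j\ge2\Lambda^{-45}$. The claim follows because $\sum_j\theta^j\le2$. ∎

**Lemma A.5 (A chain of large sums).** *Suppose the Möbius coefficients of $r$ are supported on subsets of paths, and $W_j(\emptyset)\ge\Lambda^{-45}$ for some $j\le H$. Then there is a chain $\emptyset=U_0\subset\dots\subset U_j$ with $|U_i|=i$ and $W_j(U_i)\ge3\eta$ for all $i$. Moreover, some $A\subseteq U_j$ has $|m_A(r)|\ge3\eta$.*

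*Proof.* Let $\#(U)$ count the sets $S\supseteq U$ of size $j$ with $m_S(r^2)\ne0$. By (5) and (7), $1\le\#(\emptyset)\le\Lambda^{49}$. Call $U$ *good* if $\#(U)\ge1$ and $W_j(U)\ge\Lambda^{-94}\#(U)$. The empty set is good. For $|U|<j$, double counting gives

$$\sum_{e\notin U}W_j(U\cup\{e\})=(j-|U|)\,W_j(U),\qquad\sum_{e\notin U}\#(U\cup\{e\})=(j-|U|)\,\#(U).$$

Extensions with $\#=0$ also have $W_j=0$. Hence every good set of size less than $j$ has a good extension. This yields a chain along which $W_j\ge\Lambda^{-94}\ge3\eta$.

At its end, $m_{U_j}(r^2)\ge\Lambda^{-94}$. The sum (7) has $3^j\le\Lambda^{47}$ terms, so some $A\subseteq U_j$ has $m_A(r)^2\ge\Lambda^{-141}\ge(3\eta)^2$. ∎

*Proof of Theorem 3.2.* Assume first that all estimates have accuracy $\eta$.

**Step 1: The invariant.** Every $A\in\mathcal D$ has $|m_A(r)|\le\eta\le|m_A(\nu)|$, and every other $A$ has $m_A(r)=m_A(\nu)$. So $r$ always satisfies (4), and its coefficients are supported on subsets of paths. Every kept extension $U$ has $W_j(U)>0$, and thus lies in $\mathcal F_H$ by (7). Also $\mathcal D\subseteq\mathcal F_H$.

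It follows that $\|r\|_\infty\le\ell+(\ell+1)|\mathcal F_H|=\Lambda^{O(1)}$ and that $r^2$ has degree at most $2d$. Lemma A.1 applied to $r^2$ and $\nu$ provides the estimates in steps 3, 4 and 7.

**Step 2: Progress.** Suppose some $A\notin\mathcal D$ has $|A|\le3K$ and $|m_A(\nu)|\ge\Lambda^{-5}$. By Lemmas A.4 and A.5, a survivor contains a set $A'$ with $|m_{A'}(r)|\ge3\eta$. By Step 1, $A'\notin\mathcal D$, so $m_{A'}(\nu)=m_{A'}(r)$ and the algorithm adds $A'$. At termination, $\mathcal D$ therefore contains every $A$ with $|A|\le3K$ and $|m_A(\nu)|\ge\Lambda^{-5}$.

**Step 3: Accuracy.** By Lemma A.3, an unlisted set $S$ with $|S|\le k$ has $|B_S(\nu;\theta)|\le\varepsilon$ on $[0,1/2]$. Complementation preserves both $\mathcal G(\ell,d)$ and the size-uniform distribution, and

$$B_S(\nu^*;\theta)=(-1)^{|S|}B_S(\nu;1-\theta).$$

The run on $\nu^*$ thus gives the same bound on $[1/2,1]$. Listed profiles have error at most $\eta\le\varepsilon$.

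**Step 4: Cost.** Each run has at most $|\mathcal F_H|+1$ rounds. Altogether there are $n\Lambda^{O(1)}$ queries of tolerance $\Lambda^{-O(1)}$. They form $\Lambda^{O(1)}$ batches, each depending only on earlier batches. Answer each batch by empirical means over $\Lambda^{O(1)}\log(n/\delta)$ fresh pairs $(T,\theta)$. By Hoeffding's inequality and a union bound, all answers are valid with probability at least $1-\delta$. Evaluating one query on one sample takes $\Lambda^{O(1)}$ operations. We abort any run that exceeds these bounds. ∎

### A.2 Proof of Corollary 3.3

Run Algorithm 1 with $k=\lceil\log(2\ell^2/\varepsilon)\rceil$ and accuracy $\varepsilon'=\varepsilon/(4\ell)$. Shrink the estimates pointwise to $\tilde B_S=\operatorname{sign}(\hat B_S)(|\hat B_S|-\varepsilon')_+$. Then $|\tilde B_S-B_S|\le\min\{2\varepsilon',|B_S|\}$ for $|S|\le k$.

On input $T$, the predictor draws $\theta$ as in Lemma A.1 and returns $\sum_{|S|\le k}\tilde B_S(\theta)\pi_S$. By (2), its mean squared error given $\theta$ is at most

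$$2\varepsilon'\sum_S\sigma^{|S|}|B_S(\nu;\theta)|+\sum_{|S|>k}\sigma^{|S|}B_S(\nu;\theta)^2. \tag{8}$$

For a single leaf indicator, let $\alpha_i\in\{\theta,1-\theta\}$ be the probabilities of its literals. Then

$$\sum_S\sigma^{|S|}|B_S|=\prod_i(\alpha_i+\sigma)\le1,\qquad\sum_S(2\sigma)^{|S|}B_S^2=\prod_i(\alpha_i^2+2\sigma)\le1,$$

since every factor equals $1-(1-\alpha_i)^2$. The triangle inequality over the leaves bounds (8) by $2\varepsilon'\ell+\ell^22^{-k}\le\varepsilon$. ∎

### A.3 Proof of Proposition 3.1

Both lower bounds use a version of the standard orthogonality argument [3, 18].

**Lemma A.6.** *Let $(\nu_J)_{J\in\mathcal J}$ be at least four $\{-1,0,1\}$-valued games that are pairwise orthogonal under every size-based distribution. Suppose no output is correct for two of them.*

- *(a) Every first-moment estimator that succeeds on all of them has cost at least $|\mathcal J|/10$.*
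- *(b) Suppose also that some $G:2^N\to\{0,1\}$ satisfies $\mathbb P(|\nu_J|\ne G)\le\gamma$ for all $J$ and all size-based distributions. Then every estimator that succeeds on all of them has cost at least $\min\{|\mathcal J|/10,\ 1/(16\gamma^2)\}$.*

*Proof.* In (a), a query already has the form $\psi_0+\psi_1\nu_J$ with $|\psi_1|\le1$. In (b), we may assume $\tau\ge4\gamma$, and we set

$$\psi_0=(1-G)\,\psi(\cdot,0)+G\,\frac{\psi(\cdot,1)+\psi(\cdot,-1)}2,\qquad\psi_1=\frac{\psi(\cdot,1)-\psi(\cdot,-1)}2.$$

Then $\psi(\cdot,\nu_J)=\psi_0+\psi_1\nu_J$ wherever $|\nu_J|=G$. Elsewhere the two sides differ by at most 2.

In both cases, $\mathbb E\psi_0$ is a valid answer unless $|\mathbb E[\psi_1\nu_J]|>\tau/2$. By Bessel's inequality, this happens for at most $4/\tau^2$ indices $J$. Let the oracle answer $\mathbb E\psi_0$ whenever that is valid.

Fix the estimator's random seed. All but $4Q/\tau^2$ of the games produce the same transcript, and its output is correct for at most one game. Averaging over the seed gives $4Q/\tau^2+1\ge2|\mathcal J|/3$. Hence $Q/\tau^2\ge|\mathcal J|/10$. ∎

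*Proof of Proposition 3.1.* Form $k$ groups of $\lfloor n/2k\rfloor$ pairs of players, with all pairs disjoint. An index $J$ selects one pair $(a_i,b_i)$ from each group. Let $\nu_J=\prod_i(x_{a_i}-x_{b_i})\in\mathcal G(4^k,2k)$.

If $J\ne J'$, swapping the two players of a pair used only by $J$ negates $\nu_J$ and fixes $\nu_{J'}$. This proves orthogonality. For $S=\{a_1,\dots,a_k\}$, we have $\Delta_S\nu_J\equiv1$ and $\Delta_S\nu_{J'}\equiv0$, so no output is correct for both games. Apply Lemma A.6(a). ∎

### A.4 Proof of Theorem 4.1

A *simple $t$-design* is a family of distinct $a$-subsets of $[M]$ that covers every $t$-subset equally often. If it has $b$ members, it covers each $s$-subset, for $s\le t$, exactly $b\binom as/\binom Ms$ times. We use the existence statement contained in the enumeration theorem for designs of Kuperberg, Lovett and Peled.

**Theorem A.7 ([14]).** *There is an absolute constant $c_0$ with the following property. Let $1\le t\le a\le M$. Suppose $b\binom as/\binom Ms$ is an integer for every $0\le s\le t$, and*

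$$\min\Big\{b,\binom Ma-b\Big\}\ge(c_0M/t)^{c_0t}.$$

*Then there is a simple $t$-design consisting of $b$ subsets of $[M]$ of size $a$.*

**Lemma A.8 (A balanced sign).** *There is an absolute constant $C_1$ such that, for every $t\ge1$, there are an integer $M\in[5t,C_1t]$ and a function $\chi:2^{[M]}\to\{-1,1\}$ with*

$$\sum_{|A|=a}\chi(A)P(A)=0$$

*whenever $M/3<a\le2M/3$ and $P$ is a polynomial of degree at most $t$ in the indicator vector of $A$.*

*Proof.* Choose $C_0\ge4$ such that $2^{u/3-1}\ge(c_0u)^{c_0}$ for all $u\ge C_0$. Let $h$ be a power of two in $[C_0t,2C_0t)$. Put $M=h+t$ and $C_1=2C_0+1$. Every $a$ in the stated range satisfies $t<a<h$. For $s\le t$,

$$(1+X)^{M-s}\equiv(1+X^h)(1+X)^{t-s}\pmod2 .$$

The right side has no term of degree $a-s$, so $\binom{M-s}{a-s}$ is even.

Take $b=\frac12\binom Ma$. Then $b\binom as/\binom Ms=\frac12\binom{M-s}{a-s}$ is an integer, and $b\ge2^{M/3-1}\ge(c_0M/t)^{c_0t}$. Theorem A.7 gives a design containing half of the $a$-sets. Let $\chi=1$ on these designs and $\chi=-1$ on all other sets. Exactly half of the $a$-sets containing any given set of size at most $t$ have $\chi=1$. This proves the claim for monomials, and linearity gives the rest. ∎

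*Proof of Theorem 4.1.* Set

$$t=\lfloor k/(8C_1)\rfloor,\qquad D=\lfloor(d/\log\ell)^{1/8}\rfloor,$$

and take $M$ and $\chi$ from Lemma A.8. For sufficiently large $C$,

$$t\ge12,\qquad 4^M\le D^{t/4},\qquad M\le k/8\le(\log\ell)/8. \tag{9}$$

**Step 1: The games.** We use one *switch* player $z$, a *gate* of $3t$ players, and $M$ groups. Each group consists of $D$ blocks of $D$ ordered players. This requires at most $2MD^2\le d\le n$ players, and any others are ignored. Let $G=1$ if between $t$ and $2t$ gate players are present, and $G=0$ otherwise.

A word $J\in[D]^M$ selects one block from each group. Each word agrees with at most $2^MD^{M-t-1}$ words in more than $t$ positions. A greedy choice therefore gives a family $\mathcal J$ of words that pairwise agree in at most $t$ positions, with

$$|\mathcal J|\ge D^{t+1}/2^M\ge D^{t/2}.$$

For a binary string $v$, let $\mathrm{wt}(v)$ be its number of ones. Define

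$$\mathcal V=\Big\{v:\ |v|<D,\ \ \tbinom{|v|}{\mathrm{wt}(v)}<D\Big\}.$$

This set contains the empty string. It has at most $D^3$ members, because each of at most $D^2$ pairs of length and weight contributes fewer than $D$ strings.

Fix $J$ and a coalition, and let $y_1,\dots,y_M\in\{0,1\}^D$ be the contents of the selected blocks. Put $A_v=\{i:v\text{ is a prefix of }y_i\}$, and call $v$ *heavy* if $|A_v|>2M/3$. The heavy strings form a chain under the prefix order. Let $v$ be the longest one.

If $v\notin\mathcal V$, we say that the search *fails* and set $\nu_J=0$. Otherwise let $w\in\{v0,v1\}$ have the larger set $A_w$, with ties going to $v0$. Then $M/3<|A_w|\le2M/3$, and we set

$$\nu_J=G\cdot\chi(A_w)\cdot\begin{cases}2x_z-1&\text{if }w\text{ is the one-letter string }1,\\1&\text{otherwise.}\end{cases}$$

**Step 2: The games are small ensembles.** Fix $v\in\mathcal V$. Each selected block is in one of three states: it starts with $v0$, it starts with $v1$, or it does not start with $v$. These states determine whether $v$ is the longest heavy string, and if so they determine $w$ and $A_w$.

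The first two states are subcube indicators, and the third is a difference of two. Summing over all state vectors gives at most $(1+1+2)^M$ signed subcube indicators. Summing also over $v$, the gate pattern and $x_z$ writes $\nu_J$ as a sum of at most $2\cdot8^t4^MD^3$ subcube indicators with coefficients $\pm1$.

Each indicator fixes at most $1+3t+MD\le d$ players, so it is a tree with at most $2MD$ leaves. By (9) and $d\le\ell$, the total number of leaves is at most

$$4M\,8^t4^MD^4\le16^MD^4\le\sqrt\ell\cdot\sqrt\ell .$$

Hence $\nu_J\in\mathcal G(\ell,d)$.

**Step 3: Failure with an open gate is rare.** Under a size-based distribution, a fixed pattern of $a$ ones and $b$ zeros has probability at most $1/\binom{a+b}a$. Indeed, its rearrangements are disjoint events of equal probability.

Suppose $G=1$ and the search fails. The shortest heavy string $v'$ outside $\mathcal V$ extends a member of $\mathcal V$ by one letter. There are at most $2D^3$ choices for $v'$, at most $8^t$ gate patterns, and at most $2^M$ choices of $t$ selected blocks that start with $v'$. Each combined pattern has probability at most $D^{-t}$:

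- If $\binom{|v'|}{\mathrm{wt}(v')}\ge D$, the $t$ copies of $v'$ alone have at least $D^t$ rearrangements.
- Otherwise $|v'|=D$. The pattern has length $3t+tD$, and the gate supplies at least $t$ ones and $t$ zeros. It therefore has at least $\binom{3t+tD}t\ge D^t$ rearrangements.

By (9),

$$\mathbb P(|\nu_J|\ne G)\le2D^3\,8^t\,2^MD^{-t}\le4^MD^{3-t}\le D^{-t/2}=:\gamma .$$

**Step 4: Orthogonality.** Let $J\ne J'$ and $I=\{i:J_i=J'_i\}$, so that $|I|\le t$. Permute the contents of the blocks selected by $J$ at positions outside $I$. This preserves every size-based distribution and the value of $\nu_{J'}$. It also preserves $G$, $x_z$ and all the counts $|A_v|$ for $J$. Hence it preserves the event of failure and the string $w$.

When the search does not fail, a uniformly random such permutation makes $A_w$ uniform among the sets of the same size with the same intersection with $I$. The indicator of a given intersection with $I$ is a polynomial of degree at most $t$. By Lemma A.8, $\nu_J$ therefore averages to zero on every orbit. Thus $\mathbb E[\nu_J\nu_{J'}]=0$.

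**Step 5: An accurate answer identifies the game.** Consider task (a). Let $A_1\subseteq[M]$ record which selected blocks have first bit 1. The string $w$ equals $1$ exactly when $M/2<|A_1|\le2M/3$. Therefore

$$\Delta_{\{z\}}\nu_J=2\,G\,\xi(A_1),\qquad\xi(A)=\chi(A)\,\mathbb 1[M/2<|A|\le2M/3].$$

The function $\xi$ is nonzero. By Lemma A.8, it is orthogonal to all polynomials of degree at most $t$, so its degree exceeds $t$.

Choose a monomial of maximum degree in $\xi$ and one in $G$. Let $S_J$ consist of $z$ and the players in these two monomials. Then $|S_J|\le1+3t+M\le k$. Since $G$ and $\xi$ are integer-valued and depend on disjoint players, $\Delta_{S_J}\nu_J$ is a constant nonzero integer. So $|\phi^p_{S_J}(\nu_J)|\ge1$ for every index (3).

The set $S_J$ meets more than $t$ blocks of $J$. For $J'\ne J$, it thus contains a player that $\nu_{J'}$ ignores, and $\phi^p_{S_J}(\nu_{J'})=0$. No output is within $1/3$ of both.

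For task (b), the number of gate players present is uniform on $\{0,\dots,3t\}$ under the size-uniform distribution. So $\mathbb P(G=1)>1/3$, and Steps 3 and 4 give

$$\mathbb E(\nu_J-\nu_{J'})^2\ge2(1/3-\gamma)>1/2 .$$

By the triangle inequality, no predictor, randomized or not, has mean squared error at most $1/8$ for both games.

**Step 6: The cost.** Lemma A.6(b) gives cost at least $D^{t/2}/16$. By the choices of $t$ and $D$, this is at least $(d/\log\ell)^{ck}$ for an absolute $c>0$, once $C$ is large enough. ∎

## B Additional Related Work

Several ingredients of the proofs have earlier sources. Reading level sums from derivatives in the bias follows Arpe and Mossel [2]. Growing sets one player at a time follows Kalai and Teng [12]. Andoni et al. [1] use squared values to learn sparse polynomials under continuous product distributions. Their method detects the higher powers created by squaring, which do not exist on the Boolean cube. The products of differences in Proposition 3.1 are standard harmonic polynomials on slices [9].

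Obtaining unbiased bits from permutation symmetry goes back to von Neumann [21] and Elias [6]. Stopping a prefix when a binomial coefficient becomes large resembles Lawrence's code [16]. Theorem 4.1 needs, in addition, a bit that stays unbiased after $t$ blocks are revealed and that is computed with only $2^{O(t)}\mathrm{poly}(D)$ leaves.

Other work uses different forms of access. Kushilevitz and Mansour [15] and Erginbas et al. [7] recover sparse expansions from chosen coalitions. Uribarri and Matakos [20] bound the number of evaluations needed for exact indices of games of bounded order. Wettenstein et al. [22] accelerate extraction when the trees are already known.
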